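# A Sharp Growth Criterion for the Noise Ceiling of Isotropic Label-Exchanging Agents with Private Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which populations can learn from arbitrarily noisy data by exchanging labels alone? We study agents that classify a two-cluster Gaussian mixture in dimension $N\to\infty$, each retraining on its own fresh batch of $\alpha N$ samples labeled by other agents. Suppose that an agent has at most $b(s)$ ancestors $s$ generations back. If $\sum_s1/b(s)=\infty$, we prove that there is a finite noise level above which every rotation-equivariant labeling and learning rule loses the signal, from any initial condition. If the sum converges and $b(1)\ge4$, we construct a network on which the strongly regularized logistic rule learns at every noise level, for $\alpha$ above a constant. Learning here means the amplification of an arbitrarily small common alignment, with $N\to\infty$ taken first. In particular, the noise ceiling is finite on a line for all motions of bounded speed, density and interaction range. It is also finite for translation-invariant states on the square lattice, but suitable motion at bounded speed removes it in the plane.

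---

A rule passed on by imitation is degraded at each transmission. It survives only if the environment restores it as fast as copying erodes it. A population can slow the erosion by averaging over teachers, but teachers with common ancestors make common errors.

Ariosto, Garnier-Brun, Saglietti and Straziota [1] introduced a minimal model of this competition, in which linear classifiers retrain on labels that they produce themselves. For a Gaussian mixture of noise level $\sigma$, load $\alpha$ and pools of $T$ teachers, their replica calculation gives, at strong regularization, the noise ceiling

$$\sigma_c^2=\Big(\sqrt{\pi/(2\alpha)+1/T}-1\Big)^{-1}.\tag{1}$$

This ceiling disappears when $\pi/(2\alpha)+1/T\le1$. The calculation treats the errors of different teachers as independent, which amounts to giving each agent $T^s$ distinct ancestors $s$ generations back. The spatially extended and motile populations proposed in [1] have far fewer. We therefore ask: *how much ancestry is needed to learn at every noise level, if the learning rule may be chosen freely?*

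In this work we answer the question for isotropic rules and private batches. The dividing line is the convergence of $\sum_s1/b(s)$. Ancestry of order $s\log s$ is too small for every such rule, while order $s\log^2s$ suffices for the rule of [1] on a suitable network at large load. We then apply this to agents in space.

Several ingredients have precedents. The series is that of the Nash-Williams recurrence test [2], and our obstruction is of Mermin–Wagner type [3]. The closest mathematical work is by Jiradilok and Mossel [4], who study linear averaging with prescribed Gaussian noise on layered grids. They find a transition at dimension three, and also use layer-by-layer variance bounds. In our setting the rules are nonlinear, and both the noise and the strength of the environment must be bounded for all rules at once. Growing sample sizes are known to stabilize a single chain of learners [5, 6], and the interaction graph is known to control model collapse [7]. Here the batch size is fixed and no true label is ever supplied.

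*Conceptual framework.—* Put $\theta=\sigma^{-2}$. After rescaling, the environment of [1] produces

$$x=y^\star\sqrt\theta\,\mu+z,$$

where $\mu\in\mathbb R^N$ is a unit vector, $y^\star=\pm1$ is a hidden fair sign and $z\sim\mathcal N(0,I_N)$. Agent $i$ at time $t$, written $v=(i,t)$, holds a unit vector $w_v$ with alignment $\phi_v=w_v\cdot\mu$.

For $t\ge1$, the agent has a pool $\partial v$ of teachers from time $t-1$, which may include its former self. It is updated in three stages.

1. It draws a fresh batch $X$ of $P=\lfloor\alpha N\rfloor$ samples.
2. A labeling rule produces $y\in\{\pm1\}^P$ from $X$ and the teachers' weights.
3. A learning rule produces $w_v$ from $(X,y)$.

The rules may be randomized. They are *isotropic* if applying an orthogonal map to the samples and teachers preserves the law of $y$, and applying it to the samples at fixed $y$ transforms the law of $w_v$ by the same map. The choice among isotropic rules may depend on the agent and on the whole past. This covers the logistic rule of [1] at every regularization $\lambda>0$, spectral methods, Bayesian learners with a uniform prior, and teachers that choose their labels jointly as a code.

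Batches are *private*: the samples and internal randomness of different agents are independent. Reference [1] describes a common batch, although its theory assumes independent errors. Private batches make that assumption exact on a tree, where we recover Eq. (1). We make no claim about common batches.

Let $B_s(v)$ be the set of ancestors of $v$ exactly $s$ generations back. The network has *growth at most $b$* if $|B_s(v)|\le b(s)$ for all $v$ and $s$. Here $b$ is nondecreasing, $b(0)=1$, and we write $T=b(1)$.

We use two notions of outcome.

- The population *forgets* if, for every $\eta>0$ and uniformly in the initial condition,
$$\lim_{t_0\to\infty}\limsup_{N\to\infty}\ \sup_{i,\ t\ge t_0}\mathbb P(|\phi_{(i,t)}|>\eta)=0.$$
- It *ignites* if every seed $\phi_0\in(0,1)$ produces lasting alignment. Precisely, start all agents at alignment $\phi_0$, with independent uniform directions orthogonal to $\mu$. We require that $\phi_{(i,t)}\to\phi_t$ in probability as $N\to\infty$, and that $\liminf_t\phi_t$ exceed a positive constant independent of $\phi_0$.

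Ignition corresponds to the instability of the unaligned state by which [1] locates its transition.

*A ceiling for all isotropic rules.—* Our main result is the following bound.

**Theorem 1.** *Suppose that $G_S=\sum_{s=0}^S1/b(s)>8\cdot4^\alpha$. Every population with private batches, isotropic rules and growth at most $b$ forgets whenever*

$$\sigma^2\ge6\cdot2^\alpha\sqrt{\alpha T}\,S.\tag{2}$$

*In particular, if $\sum_s1/b(s)=\infty$, the noise ceiling is finite at every load.*

The proofs of all theorems are in the End Matter. The mechanism is that in high dimension any isotropic update takes the form

$$w_v=\sum_{u\in\partial v}A_{vu}w_u+\gamma_v\mu+\xi_v,\tag{3}$$

with coefficients that may depend on the state in an arbitrary way. The error $\xi_v$ points in a new direction, and it cannot be small because the labels carry only $\alpha$ bits per dimension. The gain $\gamma_v$ is at most of order $\theta$ times the teachers' alignment. To preserve the signal, the weights given to each ancestral generation must then have total size of order one. Spread over $b(s)$ ancestors, they import a squared error of order at least $1/b(s)$, and these errors must fit inside a unit vector.

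*A solvable example.—* As $\lambda\to\infty$, the rule of [1] becomes the *Hebbian rule*. Each teacher $u$ labels an equal share of the batch by $\operatorname{sign}(w_u\cdot x)$, and $w_v\propto\sum_\nu y^\nu x^\nu$. For one agent this is the averaging estimator studied in [8].

Let the agents be the elements of a countable group, with pools $i\mathcal N_t$ for finite sets $\mathcal N_t$. A lineage goes back in time by choosing a uniform teacher at each step. Let $C_{t,s}$ be the probability that two independent lineages from one agent at time $t$ coincide $s$ steps back. Put

$$K=\sum_{s\ge0}\sup_{t\ge s}C_{t,s},\qquad\epsilon=\frac{\pi}{2\alpha}.$$

**Theorem 2.** *Consider the Hebbian rule with private batches on such a network.*

*(a) If $\epsilon K<1$, it ignites at every $\sigma$, and $\liminf_t\phi_t^2\ge1-\epsilon K$.*

*(b) Suppose that $C_{t,s}=C_s=\int\ell^s\rho(d\ell)$ for a probability measure $\rho$ on $[0,1]$. Then it ignites if and only if*

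$$\epsilon\sum_{s\ge0}C_s(1+\theta)^{-2s-2}<1.\tag{4}$$

*Otherwise $\phi_t\to0$ from every seed.*

A tree is obtained from a free group with its $T$ generators as the pool. Then $C_s=T^{-s}$, and Eq. (4) gives exactly Eq. (1).

For nearest-neighbor pools on $\mathbb Z^d$, $C_s$ is the probability that simple random walk is at the origin after $2s$ steps. The measure $\rho$ is the law of $(d^{-1}\sum_j\cos k_j)^2$ for a uniform wave vector $k$. The series $\sum_sC_sy^s$ equals $(1-y)^{-1/2}$ for $d=1$. For $d=2$ it equals $\pi^{-1}\log[16/(1-y)]+o(1)$ as $y\to1$, and for $d=3$ it equals $1.516\ldots$ at $y=1$ [9]. This gives the following ceilings.

| Population | Hebbian ceiling $\sigma_c^2$ |
|---|---|
| isolated agent | $\sim4\alpha/\pi$ as $\alpha\to\infty$ |
| $\mathbb Z$ | $\sim8\alpha^2/\pi^2$ as $\alpha\to\infty$ |
| $\mathbb Z^2$ | $\sim e^{2\alpha}/8$ as $\alpha\to\infty$ |
| $\mathbb Z^3$ | infinite exactly when $\alpha\ge2.38\ldots$ |

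The dependence on dimension is that of the spherical model [10].

*Sharpness of the criterion.—* Diffusing lineages visit only a small part of their possible ancestors. A network that weights all ancestors equally attains the criterion of Theorem 1.

**Theorem 3.** *If $\sum_s1/b(s)<\infty$ and $b(1)\ge4$, there is an infinite, time-dependent group network with growth at most $b$, pools of size at most two, and $K<\infty$. On it, the Hebbian rule with private batches ignites at every $\sigma$ once $\alpha>\pi K/2$.*

A better isotropic rule may therefore lower the load required, but it cannot enlarge this class of growth laws.

*Motile agents.—* We now place the agents in space.

**Theorem 4.** *Assume private batches and isotropic rules.*

*(a) On a line or a strip, with bounded speed, interaction range and number of agents per unit length, the population forgets for all sufficiently large $\sigma$. The motion may depend on the past.*

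*(b) On $\mathbb Z^2$, take pools $i+\mathcal N$ with $\mathcal N$ fixed and finite. Suppose that all overlaps among $\mu$ and the weights converge in probability, as $N\to\infty$, to deterministic translation-invariant limits. Then $\phi_t\to0$ whenever $\sigma$ exceeds a finite constant depending only on $\alpha$ and $\mathcal N$.*

*(c) There is a motion of nonoverlapping unit squares, filling a quadrant at positive density with speed at most $1/2$, such that the following holds. Each agent learns from itself and at most one adjacent agent, and the Hebbian rule ignites at every $\sigma$ once $\alpha$ exceeds an absolute constant.*

By (b), no change of loss or regularization removes the ceiling for translation-invariant states on the planar lattice. By (c), motion does. Order sustained by motion in two dimensions is familiar from flocking [11] and from uniform shear [12]. In (c) the motion is independent of the weights, unlike flocking, and its speed is bounded, unlike uniform shear.

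*Conclusion.—* For isotropic agents with private batches, the noise ceiling can be removed exactly for the growth laws with $\sum_s1/b(s)<\infty$, given $b(1)\ge4$. The bound of Theorem 1 holds uniformly in time and initial condition. The constructions use infinite populations and take $N\to\infty$ at a fixed small seed. We have not proved ignition from the random $N^{-1/2}$ alignments of an unseeded finite system, and we have not optimized the constants. Whether simple random motion can replace the designed motion of Theorem 4(c) remains open.

## End Matter

### One isotropic update

Put $\chi=\alpha\theta^2$ and $\delta=4^{-\alpha}/2$. Fix an isotropic rule and at most $T$ teachers, with span $V$. Write $\mu=\mu_V+\mu_\perp$ for the orthogonal decomposition, and put $p=|\mu_V|$. Let $w$ be the student's output and $\xi$ its component orthogonal to $W=V+\mathbb R\mu$.

**Lemma.** *Let $\chi\le1/2$ and $\eta>0$, and fix $f$ with $|f|\le1$. With probability $1-o(1)$, uniformly in the rule, the teachers and $f$,*

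$$\text{(i) }|\xi|^2\ge\delta,\qquad\text{(ii) }|\xi\cdot f|\le\eta,\qquad\text{(iii) }|w\cdot\mu_\perp|\le4\sqrt\chi\,p\,|\mu_\perp|^2+\eta.$$

Part (i) uses the sphere-covering argument of rate-distortion theory. Part (iii) uses a second-moment argument, as in [13], conditioned on the data inside $V$.

*Proof of (i).* The unit vectors violating (i) form a set $E$ of uniform measure at most $N^{O(1)}\delta^{N/2}$. This follows from the beta law of $|\xi|^2$, since $\dim W\le T+1$.

Let $\mathbb P_0$ be the law with pure-noise samples. Under it, the learner's output for each fixed $y$ is uniform, by isotropy. Summing over labelings gives
$$\mathbb P_0(w\in E)\le2^PN^{O(1)}\delta^{N/2}.$$
The likelihood ratio of the true batch has second moment $(\cosh\theta)^P\le e^{N\chi/2}$. By Cauchy–Schwarz,
$$\mathbb P(w\in E)^2\le N^{O(1)}(4^\alpha\delta e^\chi)^{N/2}=N^{O(1)}(e^\chi/2)^{N/2}\to0.$$

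*Proof of (ii).* The law of $\xi$ is invariant under orthogonal maps fixing $W$ pointwise. Hence $\mathbb E(\xi\cdot f)^2\le1/(N-T-1)$.

*Proof of (iii).* We may assume $p<1$. Put
$$e=\mu_\perp/|\mu_\perp|,\qquad h=4\sqrt{\chi p^2(1-p^2)}+\eta,\qquad r=h^2/2.$$
By isotropy, $\mathbb P(w\cdot e\ge h)$ is the same for every unit $e\in V^\perp$. We therefore average over uniform $e$, keeping $\mu_V$ fixed.

Let $\mathbb Q$ give the samples their true law in $V$ and independent pure noise in $V^\perp$. Let $L_e$ be the likelihood ratio of the true batch with respect to $\mathbb Q$. Then
$$\mathbb P(w\cdot e\ge h)=\mathbb E_{\mathbb Q}Z,\qquad Z=\int L_e\mathbf 1\{w\cdot e\ge h\}\,de.$$

Any probability measure on the cap $\{w\cdot e\ge h\}$ has a mean of norm at least $h$. Two independent draws from it thus have overlap $q=e\cdot e'$ with mean at least $2r$. Since $q\le1$, they satisfy $q\ge r$ with probability at least $r$. It follows that
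$$rZ^2\le\iint L_eL_{e'}\mathbf 1\{q\ge r\}\,de\,de'.\tag{5}$$

Given the $V$-component of a sample, $y^\star$ has mean $\tanh(\sqrt\theta\,\mu_V\cdot x)$. Let $y_1,y_2$ be conditionally independent copies of $y^\star$. With $z$ a standard normal variable,
$$\mathbb E\,y_1y_2=\mathbb E\tanh(\theta p^2+\sqrt\theta\,pz)\le\theta p^2,$$
because $\tanh$ is odd and 1-Lipschitz. Gaussian integration and Hoeffding's lemma give, for $q\ge r$,
$$\mathbb E_{\mathbb Q}L_eL_{e'}=\big(\mathbb E\exp[\theta(1-p^2)q\,y_1y_2]\big)^P\le\exp\!\big(N\chi[p^2(1-p^2)q+q^2/2]\big)\le\exp(3Nq^2/8).$$
The last step uses $r\ge8\chi p^2(1-p^2)$ and $\chi\le1/2$.

The density of $q$ is at most $\sqrt N\exp[-(N-T-3)q^2/2]$. The expectation of the right side of (5) is therefore $O(\sqrt N\exp[-Nr^2/8])$. Since $r\ge\eta^2/2$, we get $\mathbb E_{\mathbb Q}Z\to0$ uniformly. The same argument applies to $-w$, and multiplying by $|\mu_\perp|$ gives (iii). ∎

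### Proof of Theorem 1

*Passage to the limit.—* Condition (2) implies $\chi\le1/2$. Fix a depth $D$ and an agent $o$ at any time $t>D$. Its pedigree $B_0(o)\cup\dots\cup B_D(o)$ has bounded size.

Given the past, the agents of one generation are independent. The Lemma thus applies to each $v$ in the pedigree, with $f=w_u$ or $f=\xi_u$ for any other member $u$ of the same or an earlier generation. By a union bound, there are $\eta_N\to0$ and an event of probability $1-o(1)$ on which all these inequalities hold with $\eta=\eta_N$. This is uniform in $o$, the network, the rules and the initial condition.

Take any sequence of outcomes in these events, with $N\to\infty$. Along a subsequence, the pedigree graph is constant and the Gram matrix of $\mu$, the $w_v$ and the $\xi_v$ converges. Realize the limit by vectors with the same names, and call it a *limit pedigree*. It suffices to prove that every limit pedigree of depth $D=nS$ satisfies
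$$|\phi_o|\le\varrho^n,\qquad\varrho=\sqrt{8\cdot4^\alpha/G_S}<1.\tag{6}$$

*Linear structure.—* In a limit pedigree the $\xi_v$ are orthogonal to one another and to $\mu$. Each $\xi_v$ is also orthogonal to the weights of all other agents of the same or an earlier generation. Finally, $\xi_v\cdot w_v=|\xi_v|^2\ge\delta$. For agents $u$ of one generation, Bessel's inequality gives
$$\Big|a_0\mu+\sum_ua_uw_u\Big|^2\ge\delta\sum_ua_u^2.\tag{7}$$

So $\mu$ and these weights are linearly independent, and projections onto their spans pass to the limit. Hence (3) holds for each $v$ of depth less than $D$. Since $w_v\cdot\mu_\perp=\gamma_v|\mu_\perp|^2$ and $\mu_\perp\ne0$, part (iii) gives $|\gamma_v|\le4\sqrt\chi\,p$.

Write $\mu_V=\sum_{u\in\partial v}a_uw_u$. By (7), $\sum a_u^2\le p^2/\delta$, so
$$p^2=\sum_ua_u\phi_u\le p\sqrt{T/\delta}\,\max_u|\phi_u|.$$
We obtain
$$|\gamma_v|\le\kappa\max_{u\in\partial v}|\phi_u|,\qquad\kappa=4\theta\sqrt{\alpha T/\delta}.\tag{8}$$
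Condition (2) ensures $\kappa S\le1$.

*Summing over ancestors.—* Put $c_o=1$. For $u\in B_s$, put $c_u=\sum_{v\in B_{s-1}}c_vA_{vu}$, where $A_{vu}=0$ if $u\notin\partial v$. Iterating (3) gives, for $s\le S$,
$$w_o=\sum_{u\in B_s}c_uw_u+\sum_{j<s}\sum_{v\in B_j}c_v(\gamma_v\mu+\xi_v).\tag{9}$$

For $u\in B_s$, the scalar product of (9) with $\xi_u$ is $w_o\cdot\xi_u=c_u|\xi_u|^2$. Bessel's inequality then yields
$$\sum_{s\le S}\sum_{u\in B_s}c_u^2\le1/\delta.\tag{10}$$

Let $M_s=\sum_{u\in B_s}|c_u|$, and let $\Phi$ be the largest $|\phi_u|$ at depth at most $S$. The scalar product of (9) with $\mu$, together with (8), gives
$$|\phi_o|\le\Phi\Big(M_s+\kappa\sum_{j<s}M_j\Big).$$
Divide by $b(s)$ and sum over $s\le S$. Since $b$ is nondecreasing,
$$G_S|\phi_o|\le\Phi(1+\kappa S)\sum_{s\le S}\frac{M_s}{b(s)}\le2\Phi\sum_{s\le S}\Big(\frac1{b(s)}\sum_{u\in B_s}c_u^2\Big)^{1/2}\le2\Phi\sqrt{G_S/\delta}.$$
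The last two steps use Cauchy–Schwarz and (10).

Thus $|\phi_o|\le\varrho\Phi$. The same argument applies with any agent of depth at most $D-S$ in place of $o$. Applying it $n$ times proves (6). ∎

### Proof of Theorem 2

*The limiting recursion.—* Define
$$g(\phi)=e^{-\theta\phi^2/2},\qquad a(\phi)=\theta\int_0^\phi g,\qquad m=a+\phi g,\qquad\beta=\phi g/m.$$
For a teacher $w$ of alignment $\phi$, Gaussian integration gives
$$\sqrt{\pi/2}\;\mathbb E[\operatorname{sign}(w\cdot x)\,x]=a(\phi)\mu+g(\phi)w.$$

Consider the vector $\sqrt{\pi/2}\,P^{-1}\sum_\nu y^\nu x^\nu$. Its component in $W$ concentrates at its mean, because $W$ has bounded dimension. The labels depend only on the $W$-components of the samples. Its component in $W^\perp$ is therefore Gaussian with variance $\pi/(2P)$ per coordinate. That component has squared norm tending to $\epsilon$, and is asymptotically orthogonal to any fixed finite set of vectors determined by the past or by other batches.

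Write $w=\phi(\mu+h)$ with $h\perp\mu$. By induction and group invariance, all overlaps have deterministic limits, and the agents at time $t$ share an alignment $\phi_t>0$. In the limit,
$$h_t^i=\beta(\phi_{t-1})\,\bar h_{t-1}^i+\frac{\sqrt\epsilon}{m(\phi_{t-1})}\,\zeta_t^i.$$
The bar denotes the pool average. The $\zeta_t^i$ are orthonormal, and orthogonal to the $h_0^j$, which are mutually orthogonal.

Put $x_t=\phi_t^{-2}=1+|h_t^i|^2$, and abbreviate $m_t=m(\phi_t)$ and $\beta_t=\beta(\phi_t)$. Unrolling gives
$$x_t=1+\epsilon\sum_{s=0}^{t-1}\frac{C_{t,s}}{m_{t-s-1}^2}\prod_{j=t-s}^{t-1}\beta_j^2+(x_0-1)C_{t,t}\prod_{j=0}^{t-1}\beta_j^2.\tag{11}$$

On $(0,1]$ we have $a\ge\theta\phi g$, so $\beta\le(1+\theta)^{-1}$. We also have $a/\phi\ge\theta\int_0^\phi ug(u)\,du=1-g$, so $m\ge\phi$.

*Part (a).—* These bounds turn (11) into
$$x_t\le1+\epsilon\sum_{s<t}C_{t,s}x_{t-s-1}+x_0(1+\theta)^{-2t}.$$
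By induction, $x_t\le(1+x_0)/(1-\epsilon K)$. Taking upper limits gives $\limsup x_t\le1+\epsilon K\limsup x_t$, which is the claim.

*Part (b).—* Define
$$\Delta(\phi,\ell)=m^2-\ell\phi^2g^2,\qquad F(\phi)=\epsilon\int\frac{\phi^2}{\Delta(\phi,\ell)}\,\rho(d\ell).$$
The function $\Delta$ increases in $\phi$. Indeed, $m>\phi g>0$, and $m'=g[1+\theta(1-\phi^2)]$ is positive and exceeds $(\phi g)'$.

In contrast, $\Delta/\phi^2=(a/\phi)^2+2ga/\phi+(1-\ell)g^2$ decreases in $\phi$, starting from $(1+\theta)^2-\ell$. Hence $F$ is continuous and increasing, and $F(0)$ is the left side of (4).

Equation (11) reads $x_t=1+\int H_t\,d\rho$, where $H_0=x_0-1$ and
$$H_{t+1}(\ell)=\ell\beta_t^2H_t(\ell)+(1-\ell\beta_t^2)\frac{\epsilon}{\Delta(\phi_t,\ell)}.$$
This is a convex combination whose first weight is at most $(1+\theta)^{-2}$.

Let $\phi_+$ and $\phi_-$ be the upper and lower limits of $\phi_t$. If $\phi_+>0$, then $\liminf H_t\ge\epsilon/\Delta(\phi_+,\ell)$, and Fatou's lemma gives
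$$\phi_+^2+F(\phi_+)\le1.$$
Consequently $F(0)\ge1$ forces $\phi_t\to0$.

Suppose that $F(0)<1$. Since $m\ge(1+\theta)\phi g$, we have
$$m_t^{-2}\le(1+\theta)^{-2}x_te^{\theta/x_t}\le(1+\theta)^{-2}(x_t+e^\theta).$$
Equation (11) then gives $x_t\le\text{const}+F(0)\max_{j<t}x_j$. So $x_t$ is bounded, $\phi_->0$, and the $H_t$ are uniformly bounded. The reverse Fatou lemma gives $\phi_-^2+F(\phi_-)\ge1$. Therefore $\phi_t$ converges to the unique positive root of $\phi^2+F(\phi)=1$. ∎

### Proof of Theorem 3

Name the agents by binary sequences with finitely many ones, under addition modulo two. At each step, either every agent is its own teacher, or one coordinate is *used*. In the second case, each agent learns from itself and from the agent differing in that coordinate. This is dimension exchange on a hypercube [14].

If the last $s$ steps use $n$ distinct coordinates, a lineage is uniform on $2^n$ ancestors. Hence
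$$|B_s|=2^n,\qquad C_{t,s}=2^{-n}.\tag{12}$$

Put $J_0=2$ and $J_{k+1}=\min\{J_k+2,\lfloor\log_2b(2^{k+1})\rfloor\}$. Then $2^{J_k}\le b(2^k)$ and $J_{k+1}-J_k\in\{0,1,2\}$. The numbers $z_k=2^{k-J_k}$ satisfy
$$z_{k+1}\le z_k/2+2^{k+2}/b(2^{k+1}),$$
so they are summable by Cauchy condensation.

Reserve $J_{k+1}-J_k$ coordinates for each level $k\ge0$. Steps $2j-1$ and $2j$ form round $j$, whose level is the exponent of two in $j$. A round uses all coordinates of its level, and agents teach themselves in any remaining step.

If $2^k\le s<2^{k+1}$, a window of $s$ steps meets at most $2^k$ consecutive rounds. At most one of these has level $k$ or more. Thus $n\le(J_k-2)+2$, and $|B_s|\le2^{J_k}\le b(s)$.

If $s\ge2^{k+2}$, the window contains $2^k$ complete consecutive rounds, and hence every level below $k$. Thus $n\ge J_k-2$. By (12),
$$K\le4+\sum_{k\ge0}2^{k+2}\,2^{2-J_k}<\infty,$$
and Theorem 2(a) applies. ∎

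### Proof of Theorem 4

*The line.—* Divide the strip into unit intervals, each with a fixed number of slots sufficient to hold its agents. Index an agent by the slot it occupies when it is trained. Fill empty slots with dummy agents that draw uniform weights.

Bounded speed and range confine the teachers of a slot to slots within a fixed distance. Take all these slots as its pool. Which of them are actually consulted is a past-dependent choice of isotropic rule. The growth is $O(s)$, so Theorem 1 proves (a).

*Translation-invariant states.—* Put $T=|\mathcal N|$, and let $\mathcal N$ lie within distance $R\ge1$ of the origin. Set $\Lambda=R^2\sqrt{T/\delta}/2$. Choose $S$ with
$$\log(S/4)>512\pi\Lambda/\delta.$$
Then take $\sigma$ so large that $\chi\le1/2$ and $\kappa S\sqrt{T^S/\delta}\le1/4$.

Consider a limit pedigree of depth $S$ at a time $t>S$. Equations (7)–(10) apply, since they need only $\chi\le1/2$. The coefficients in (3) are determined by the limiting overlaps, so they are translation invariant. The coefficients of generation $s$ in (9) therefore form a convolution $c_s=A_t*\dots*A_{t-s+1}$.

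Applying (10) to one generation gives $\|A\|_1\le\sqrt{T/\delta}$ for each factor. Taking the real part of its Fourier transform, we get
$$|\hat A(k)|\ge|\hat A(0)|-\Lambda|k|^2.$$

Put $p_s=|\hat c_s(0)|$, which is at most $\sqrt{T^s/\delta}$ by (10). Suppose that $|\phi_t|>\frac12\max_{s\le S}|\phi_{t-s}|$. Equations (8) and (9) give $\frac12<p_s+\kappa\sum_{j<s}p_j$. Hence $p_s\ge1/4$ for all $s\le S$, and for $j<S$,
$$|\hat A_{t-j}(0)|=p_{j+1}/p_j\ge1/(4p_j).$$

For $s\ge1$ let $Q_s=\sum_{j<s}p_j\ge1$. On the disk $|k|^2\le1/(8\Lambda Q_s)$,
$$|\hat c_s(k)|\ge p_s\prod_{j<s}(1-4\Lambda p_j|k|^2)\ge p_s/2.$$
Parseval's identity gives
$$\|c_s\|_2^2\ge\frac{p_s^2}{128\pi\Lambda Q_s}\ge\frac1{512\pi\Lambda}\log\frac{Q_{s+1}}{Q_s}.$$

Since $Q_1=1$ and $Q_{S+1}\ge S/4$, summing over $1\le s\le S$ contradicts (10). Therefore $|\phi_t|\le\frac12\max_{s\le S}|\phi_{t-s}|$ for every $t>S$. Taking upper limits proves (b).

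*The planar arrangement.—* For (c) we realize a network of the form (12) by moving squares. A level-0 block is one agent, of side $L_0=1$. A level-$k$ block is a square of side $L_k=(2^k+1)L_{k-1}$, divided into cells of side $L_{k-1}$. Its lower-left $2^k\times2^k$ cells hold level-$(k-1)$ blocks, and the other cells are empty.

Nesting these blocks at the origin fills a quadrant. The occupied fraction of each block is at least $\prod_{j\ge1}(1+2^{-j})^{-2}>1/6$, and $L_k=2^{k^2/2+O(k)}$.

An agent's position has a binary address. For each $k\ge1$, a set $I_k$ of $2k$ registers specifies its cell in the level-$k$ block. We name each agent by its initial address. All operations below permute registers in the same way for every agent, so each register stores one coordinate of the name.

*Exchanges.—* For $k\ge2$, let $E_k$ swap the first half of $I_k$ with $k$ registers of $I_{k-1}$. Let $E_k'$ do the same for the second half. This is possible because $k\le2(k-1)$. Each exchange permutes the level-$(k-2)$ blocks, as rigid tiles, on a board of side $(2^k+1)(2^{k-1}+1)\le4^k$.

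We use the following result on sliding puzzles [15]: on an $\ell\times\ell$ board with one hole in a corner, any even permutation of the tiles can be carried out in $O(\ell^3)$ slides. To apply it, fill all empty cells except the upper-right corner with imaginary tiles. Swap two of these if the parity needs correcting.

Perform each slide at speed $2^{-k}$, so that it takes $2^kL_{k-2}$ steps. An exchange then lasts at most $2^{k^2/2+O(k)}$ steps and creates no overlaps. It is carried out simultaneously in all level-$k$ blocks.

*The schedule.—* We define programs $\mathcal T_k$ acting within level-$k$ blocks. The program $\mathcal T_0$ is one step in which agents teach themselves. The program $\mathcal T_1$ has two steps, pairing each agent first with its horizontal and then with its vertical neighbor in its level-1 block. For $k\ge2$, let
$$\mathcal T_k=\mathcal T_{k-1}\,E_k\,\mathcal T_{k-1}\,E_k'\,\mathcal T_{k-1}.$$
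During either exchange, every tile repeats $\mathcal T_{k-2}$ internally. The exchange is padded to a whole number of repetitions.

Each program begins with its predecessor, so together they define an infinite schedule. At most one exchange per level is in progress at any time. Speeds are therefore at most $\sum_{k\ge2}2^{-k}=1/2$. Paired agents are adjacent and differ in one coordinate of their names, the same for all pairs, so (12) applies.

By induction, $\mathcal T_k$ uses all $k(k+1)$ coordinates stored in $I_1,\dots,I_k$ when it starts. Its duration satisfies
$$\tau_k\le3\tau_{k-1}+2\tau_{k-2}+2^{k^2/2+O(k)},$$
and hence $\tau_k\le2^{k^2/2+O(k)}$.

For each $k$, the recursion also shows that the sequence of pairings is a concatenation of runs of $\mathcal T_k$ and $\mathcal T_{k+1}$. Any $2\tau_{k+1}$ consecutive steps contain a complete run, and so use at least $k(k+1)$ distinct coordinates. It follows that
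$$K\le2\tau_1+\sum_{k\ge0}2\tau_{k+2}\,2^{-k(k+1)}\le4+\sum_{k\ge0}2^{-k^2/2+O(k+1)}<\infty.$$
Theorem 2(a) proves (c) for every $\alpha>\pi K/2$. ∎
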